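# The firing rate of a leaky integrate-and-fire neuron with general Gaussian input correlations: an exact series that converges uniformly in the correlation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno-Bote, Renart and Parga calculated the firing rate of a leaky integrate-and-fire (LIF) neuron driven by white plus exponentially correlated Gaussian noise, in the limits of short and long correlation time. Here we prove an exact formula that requires neither limit and does not assume an exponential correlation function. The neuron has no refractory period. The current is Gaussian, with a white component and a power spectrum bounded away from zero. Its correlated part can be any bounded superposition of decaying, possibly oscillating, exponentials with finite total weight. This includes damped oscillations, summable power laws and negative correlations. The rate is given by a geometrically convergent series whose terms are built from one ratio of parabolic cylinder functions. The error bound depends only on the total weight, the minimum of the spectrum, and the distance from reset to threshold in units of the white noise. It does not depend on the mean current, the correlation times, the oscillation frequencies or the number of components.

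## 1 Introduction

The input to a cortical neuron is correlated in time. Recorded correlograms can show a single peak, several timescales or damped oscillations. A theory of the neuronal response should therefore be able to turn a general correlation function into a firing rate.

Moreno et al. (2002) and Moreno-Bote, Renart and Parga (2008), hereafter MRP, studied white noise plus one exponential correlation of magnitude $\alpha$ and timescale $\tau_c$. They found the rate when $\tau_c$ is much shorter or much longer than the membrane time constant $\tau_m$, and joined the two limits by interpolation. They left oscillatory correlations as an open problem.

Other work has mostly followed three routes.

- Boundary layer methods give the effect of fast synaptic filtering (Brunel and Sergi, 1998; Fourcaud and Brunel, 2002; Andrieux and Monnai, 2009; Schuecker et al., 2015).
- General spectra can be treated by numerical solution of multidimensional Fokker-Planck equations (Vellmer and Lindner, 2019). Level-crossing approximations are also available for colored input (Schwalger, 2021).
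- One can expand in the strength of the colored input. Voronenko and Lindner (2017) obtained the second-order response of the LIF neuron. Closest to our work, Walter et al. (2021) expanded first-passage statistics for white plus arbitrarily colored noise. They assumed analyticity in the strength and evaluated the first correction. Georgiou et al. (2026) use a related weak-noise expansion.

To our knowledge, none of these expansions has been shown to converge for general correlation functions, or to determine the rate when such correlations are strong.

We address both questions for a neuron without refractory period (Sec. 2) and for the Gaussian currents described in Sec. 3. The non-Markovian problem is handled in two ways (Sec. 4). The first gives all derivatives of the rate with respect to the correlation strength at zero strength. The second bounds these derivatives at every strength, uniformly in the timescales. Together they give the exact rate (Sec. 5, summarized in Sec. 6). Exponential and oscillatory correlations are examined in Sec. 7. The auxiliary results are proved in the appendices.

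## 2 Model

The membrane potential obeys $\dot V=-V/\tau_m+I(t)$. When it reaches $\Theta$, a spike is emitted and $V$ restarts at once from $H<\Theta$. We set $\tau_m=1$. The current is stationary and Gaussian, with mean $\mu$ and covariance
$$\sigma_w^2\,[\delta(t-t')+c(t-t')].$$
It is not affected by the spikes.

Let $x=\sqrt2(V-\mu)/\sigma_w$. Denote the threshold and the reset in this variable by $\theta$ and $h$, and put $\Delta=\theta-h$. Then
$$dx=-x\,dt+dX-\Delta\,dN, \tag{1}$$
where $N$ counts spikes and $\dot X$ has mean zero and covariance $2\delta+2c$. We take $x(0)$ uniform on $[h,\theta)$ and independent of $X$. The firing rate is $\nu=\lim_{T\to\infty}\mathbb EN(T)/T$.

For $\operatorname{Re}p>0$ define
$$U_p(x)=\int_0^\infty v^{p-1}e^{xv-v^2/2}\,dv,\qquad D(p)=U_p(\theta)-U_p(h),\qquad \rho(p)=\frac{D(p+1)}{D(p)} .$$
The function $U_p$ is bounded on $x\le\theta$. It satisfies $U_p'=U_{p+1}$ and $LU_p=pU_p$, where $L=\partial_x^2-x\partial_x$.

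Optional stopping gives $U_p(x)=U_p(\theta)\,\mathbb Ee^{-pT_x}$, where $T_x$ is the passage time from $x$ to $\theta$ under white noise. Hence $U_p(\theta)\neq0$ and $|U_p(h)|<|U_p(\theta)|$, so $\rho$ is analytic for $\operatorname{Re}p>0$. The integral for $D$ also converges for $\operatorname{Re}p>-1$. This defines $\rho(0)$ and the classical white noise rate $\nu_0=1/D(0)$.

## 3 Second-order properties of the current

We make two assumptions.

**(H1)** The function $c$ is bounded, and for $t\ne0$
$$c(t)=\int\frac{\operatorname{Re}\lambda}{2}\,e^{-\lambda|t|}\,m(d\lambda).$$
Here $m$ is a finite complex measure on $\operatorname{Re}\lambda>0$ with $m(\bar E)=\overline{m(E)}$. We call its total variation $A$ the *total weight* of the correlations.

**(H2)** There is $s\in(0,1]$ such that $1+\int c(t)e^{i\omega t}dt\ge s$ for all real $\omega$.

The current of MRP has $m=\alpha\delta_{1/\tau_c}$. Thus $A=|\alpha|$, and (H2) holds for every $\alpha>-1$. Other functions satisfying (H1) are:

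- The damped oscillation $\frac{\alpha}{2\tau_c}e^{-|t|/\tau_c}\cos\Omega t$, with $A=|\alpha|$ for all $\Omega$ and $\tau_c$.
- The power law $\frac{\alpha\gamma}{2\tau_c}(1+|t|/\tau_c)^{-1-\gamma}$, with $A=|\alpha|$ for all $\gamma>0$, by Bernstein's theorem.
- Every absolutely continuous even $c$ such that $c$ and $c'$ decay exponentially. For small $a>0$, the function $e^{a|t|}c(t)$ lies in $H^1(\mathbb R)$ and so has an integrable Fourier transform.

The representation in (H1) also has an intrinsic meaning. It exists exactly when the covariance between past and future, the Hankel operator with kernel $c(t+t')$ on $L^2(0,\infty)$, is of trace class (Coifman and Rochberg, 1980; Peller, 2003). We do not use this fact.

For $z\in[0,1]$, let $\nu(z)$ be the rate when $c$ is replaced by $zc$. All these currents satisfy (H2). With $\beta=s/2$, each can therefore be written as
$$X=\sqrt{2\beta}\,W+B, \tag{2}$$
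where $W$ is a standard Brownian motion. The *background* $B$ is an independent Gaussian process with stationary increments and spectral density at least $s$.

## 4 Two ways of handling the non-Markovian problem

### 4.1 A hierarchy for stationary averages

For $\Lambda=0$ or $\operatorname{Re}\Lambda>0$, define an operator on functions analytic in $\operatorname{Re}p>0$ by
$$(T_\Lambda f)(p)=\frac{\rho(p)f(p+1)-\rho(\Lambda)f(\Lambda+1)}{\Lambda-p}. \tag{3}$$
The singularity at $p=\Lambda$ is removable. Put $f_*(p)=\nu_0/p$.

Suppose that $m=\sum_{j=1}^Jm_j\delta_{\lambda_j}$. Then $2c(t)=\sum_j\kappa_je^{-\lambda_j|t|}$ with $\kappa_j=m_j\operatorname{Re}\lambda_j$. Let $\mathbf e_j$ be the unit vectors of $\mathbb N_0^J$.

**Lemma 1.** *Assume (H1) and (H2), with $m$ as above, and let $z\in[0,1]$. There are functions $f_{\mathbf n}$, $\mathbf n\in\mathbb N_0^J$, analytic in $\operatorname{Re}p>0$, such that*
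$$f_{\mathbf n}=1_{\mathbf n=0}\,f_*+T_{\mathbf n\cdot\lambda}\Big[\sum_jn_jf_{\mathbf n-\mathbf e_j}+z\sum_j\kappa_jf_{\mathbf n+\mathbf e_j}\Big], \tag{4}$$
$$\nu(z)=\nu_0+z\rho(0)\sum_j\kappa_jf_{\mathbf e_j}(1). \tag{5}$$
*Moreover $|f_{\mathbf n}(p)|\le C_{\mathbf n}(p)\prod_j(\operatorname{Re}\lambda_j)^{-n_j/2}$, where $C_{\mathbf n}$ is locally bounded and depends only on $\mathbf n,s,\theta,h$.*

The proof is in Appendix A. Hierarchies indexed in this way are standard for Gaussian environments (Tanimura and Kubo, 1989). This one does not close, and by itself it gives only an asymptotic series.

### 4.2 A sampled neuron with an arbitrary background

To control that series, we test the threshold only at multiples of a step $\eta$, with $1/(90\eta)$ an integer. Let
$$n(x)=\min\{n\in\mathbb N_0:\ x-n\Delta<\theta\},\qquad \operatorname{fold}(x)=x-\Delta\,n(x).$$
The *sampled neuron* is
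$$x_k=\operatorname{fold}\big(e^{-\eta}x_{k-1}+g_k+y_k\big). \tag{6}$$
Here $g_k$ and $y_k$ are the contributions of the two terms of (2) to $\int_{(k-1)\eta}^{k\eta}e^{-(k\eta-t)}dX_t$. The $g_k$ are independent centered Gaussians of variance $\sigma^2=\beta(1-e^{-2\eta})$.

We now treat $y=(y_k)$ as an arbitrary deterministic sequence. Voltages are measured from a reference path:
$$r_k=\min(\theta,\ e^{-\eta}r_{k-1}+y_k),\qquad r_0\le\theta,\qquad u_k=x_k-r_k .$$
For functions of $u$ we use the norm $\|q\|^2=\int|q|^2e^{2|u|}du$. In the next two statements the constants depend only on $\beta$ and $\Delta$. In particular, they do not depend on $y$ or $\eta$.

**Lemma 2 (loss of memory).** *Let $P(t)$ transport the law of $u$ over a duration $t\ge2$ between two sampling times. There are $C,c_0>0$ such that, for every signed measure $\pi$ of total mass zero on the states $x<\theta$,*
$$\|P(t)\pi\|\le Ce^{-c_0t}\int e^{|u|/2}\,d|\pi| .$$

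Fix a number of steps $K$ and let $\Psi(y)=\mathbb Ex_K$. As a Gaussian convolution, $\Psi$ is smooth, and its derivatives grow at most linearly. For $t$ in the $k$-th step put $\nabla_t=e^{-(k\eta-t)}\partial/\partial y_k$, and define
$$\mathcal D=\int_0^{K\eta}\!\!\int_0^{K\eta}c(t-t')\,\nabla_t\nabla_{t'}\,dt\,dt' .$$

**Proposition 3.** *There are $A_0,C>0$ with the following property. If $c$ satisfies (H1) with finitely supported $m$, then for all $K$, all $y$ and all $n\ge1$,*
$$|\mathcal D^n\Psi(y)|\le C\,n!\,(A/A_0)^n .$$

To return to continuous time, call a centered Gaussian input $X$ with stationary increments *$(\beta,M)$-regular* if:

- it is the sum of $\sqrt{2\beta}\,W$ and an independent process;
- $\operatorname{Var}(X_t-X_0)\le Mt$ for $t\le1$;
- on each bounded interval, its law is absolutely continuous with respect to that of a multiple of Brownian motion.

Inputs satisfying (H1) and (H2) are regular with $M=2(1+A)$. The last condition follows from a theorem of Shepp (1966): a square integrable perturbation of the white noise covariance that keeps it strictly positive gives an equivalent law.

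**Lemma 4.** *Let $X$ be $(\beta,M)$-regular.*

*(a) For each $T>0$, $\mathbb Ex_{\lfloor T/\eta\rfloor}\to\mathbb Ex(T)$ as $\eta\to0$.*

*(b) The rate exists, and $|\mathbb Ex(T)+\Delta\nu|\le C'e^{-c_0T}$, where $C'$ depends only on $\beta,M,\theta,h$.*

*(c) If the covariances of a sequence of $(\beta,M)$-regular inputs converge pointwise to that of $X$, their rates converge to $\nu$.*

These three results are proved in Appendices B, C and D.

## 5 Output firing rate for all correlation times

### 5.1 The coefficients

Split $\{1,\dots,2n\}$ into $n$ labelled pairs, and attach $\lambda_i$ to the $i$-th pair. Let $\Lambda_l$ be the sum of the $\lambda_i$ over the pairs that have one element $\le l$ and the other $>l$. Define
$$k_n(\lambda_1,\dots,\lambda_n)=\frac{\rho(0)}{n!}\prod_{i=1}^n\operatorname{Re}\lambda_i\sum_{\text{splittings}}\big(T_{\Lambda_1}T_{\Lambda_2}\cdots T_{\Lambda_{2n-1}}f_*\big)(1),$$
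$$\nu_n=\int k_n\,dm^{\otimes n}\qquad(n\ge1). \tag{7}$$
Each $k_n$ is a finite expression in $\rho$, symmetric and continuous for $\operatorname{Re}\lambda_i>0$.

### 5.2 The exact rate

**Theorem 5.** *Consider the neuron (1), without refractory period, and assume (H1) and (H2). The rate exists and the kernels $k_n$ are bounded. There are constants $A_0,C>0$, depending only on $\Delta$ and $s$, for which the following statements hold.*

*(i) The function $\nu(z)$ extends analytically to all complex $z$ at distance less than $A_0/A$ from $[0,1]$. Its Taylor coefficients at $0$ are the $\nu_n$, and for every $N\geq 1$*
$$\Big|\nu-\sum_{n=0}^{N-1}\nu_n\Big|\le C(A/A_0)^N. \tag{8}$$

*(ii) For any value of $A$ and any $b\ge\max(1,4A/A_0)$,*
$$\boxed{\ \nu=\nu_0+\sum_{k=1}^\infty\frac{(1-e^{-b})^k}{k!}\sum_{n=1}^k{k\brack n}\frac{n!}{b^n}\,\nu_n\ } \tag{9}$$
*where ${k\brack n}$ are the unsigned Stirling numbers of the first kind. Stopping at $k=N$ leaves an error of at most $Cbe^b(1-\tfrac12e^{-b})^N$.*

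*(iii) For any value of $A$, $\ \nu=\lim_{\epsilon\downarrow0}\sum_{n\ge0}\nu_n/\Gamma(1+\epsilon n)$.*

*(iv) If $c$ and $\tilde c$ satisfy (H1) and (H2) with the same $s$, their rates differ by at most $C$ times the total variation of $m-\tilde m$.*

*Proof.* In Steps 1 and 2, $m$ is finitely supported.

*Step 1: bounds on derivatives.* Let $F(z)=\mathbb Ex_K$ for the sampled neuron with correlation function $zc$. By (2), $F(z)=\mathbb E\Psi(y)$, where $y$ is a nondegenerate Gaussian vector whose covariance is affine in $z$. The heat equation for Gaussian densities gives $F^{(n)}(z)=\mathbb E\mathcal D^n\Psi(y)$. By Proposition 3,
$$|F^{(n)}(z)|\le Cn!(A/A_0)^n,\qquad z\in[0,1],\quad n\ge1 .$$
So $F-F(0)$ extends analytically to the region in (i). It is locally bounded there, uniformly in $K$ and $\eta$.

Put $K=\lfloor T/\eta\rfloor$. Let $\eta\to0$ and then $T\to\infty$. By Lemma 4 and Vitali's theorem, $\nu(z)$ is analytic in the same region and, after changing $C$,
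$$|\nu^{(n)}(z)|\le Cn!(A/A_0)^n,\qquad z\in[0,1],\quad n\ge1. \tag{10}$$
The same argument along the segment from $c$ to $\tilde c$, with $n=1$, gives (iv) for finitely supported measures.

*Step 2: the Taylor coefficients.* Substitute (4) repeatedly into (5). Each substitution ends in $f_*$, or lowers $|\mathbf n|$, or raises $|\mathbf n|$ and produces a factor $z$. After finitely many substitutions, every unfinished term carries $z^N$. These terms are $O(z^N)$ by the bound in Lemma 1.

Interpret the factor $z\kappa_j$ in (5), and each later raising step, as opening a pair of type $j$. A lowering step closes one of the $n_j$ open pairs of that type. The finished terms of order $z^n$ then correspond to pairings of $2n$ points with a type for each pair. Between points $l$ and $l+1$ stands the operator $T_{\Lambda_l}$. The sum of these terms is $z^n\nu_n$.

*Step 3: general measures.* Every $m$ with $A\le1/2$ satisfies (H2) with $s=1/2$. By (10), the homogeneous polynomial $m\mapsto\nu_n$ is bounded on the finitely supported measures in this ball. By polarization, so is its symmetric multilinear form. Each $\delta_\lambda$ equals $m'+im''$, where $m'$ and $m''$ have the symmetry in (H1) and weight at most one. Hence $k_n$ is bounded.

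Now push a general $m$ forward under maps that take finitely many values, commute with conjugation, and tend pointwise to the identity. The weights remain at most $A$. By dominated convergence, the coefficients (7) converge, and the correlation functions converge in $L^1$. So (H2) eventually holds with $s/2$, and Lemma 4(c) gives convergence of the rates for each $z\in[0,1]$.

Vitali's theorem now extends analyticity, (10) and the identification of the coefficients to $m$. Statement (iv) also passes to the limit, using the same maps for $m$ and $\tilde m$. Taylor's theorem gives (8).

*Step 4: summation.* Set $z(v)=-b^{-1}\log(1-v)$, $v_0=1-e^{-b}$ and $v_1=1-\frac12e^{-b}$. Then $z(v_0)=1$. For $|v|\le v_1$,
$$-\frac{\log2}b\le\operatorname{Re}z(v)\le1+\frac{\log2}b,\qquad|\operatorname{Im}z(v)|\le\frac\pi{2b}.$$
Thus $z(v)$ is within $2/b\le A_0/2A$ of $[0,1]$. There, (10) gives $|\nu(z)-\nu_0|\le C(1+A/A_0)\le2Cb$.

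By Cauchy's inequality, the $k$-th Taylor coefficient of $\nu(z(v))-\nu_0$ is at most $2Cb\,v_1^{-k}$ in modulus. The coefficients are found from
$$(-\log(1-v))^n=n!\sum_{k\ge n}{k\brack n}\frac{v^k}{k!}.$$
Since $v_0/v_1\le1-\frac12e^{-b}$, statement (ii) follows.

Finally, Mittag-Leffler's method, which is the one in (iii), sums a Taylor series at every point to which the function continues analytically along the segment from the origin (Hardy, 1949). This proves (iii). ∎

## 6 Summary of the results

The table compares the expressions of MRP with Theorem 5. The last two rows assume $\tau_{ref}=0$, (H1) and (H2).

| Expression | Correlation function | Timescales | Magnitude |
|---|---|---|---|
| MRP, short $\tau_c$ | one exponential | $\tau_c\ll\tau_m,\tau_{ref}$ | small $\alpha>0$ |
| MRP, long $\tau_c$, first form | one exponential | $\tau_c\gg\tau_m$ | small $\alpha$, either sign |
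| MRP, long $\tau_c$, second form | one exponential | $\tau_c\gg\tau_m$ | $\alpha>0$ |
| Eq. (8), with $N\to\infty$ | general | all | $A<A_0$ |
| Eq. (9) | general | all | all $A$ |

## 7 The effect of exponential and oscillatory correlations

For $n=1$ there is a single pairing, and
$$k_1(\lambda)=\nu_0\rho(0)\,\frac{\operatorname{Re}\lambda}{\lambda+1}\left[\frac{\rho(1)}2-\frac{\rho(\lambda)-\rho(1)}{\lambda-1}\right]. \tag{11}$$
This is a second-order response of the kind computed by Voronenko and Lindner (2017), and we claim no novelty for it. Theorem 5 supplies its error bound. For $c(t)=\frac\alpha{2\tau_c}e^{-|t|/\tau_c}\cos\Omega t$ with $\alpha\ge s-1$, eq. (8) gives
$$\big|\nu-\nu_0-\alpha\operatorname{Re}k_1(1/\tau_c+i\Omega)\big|\le C\alpha^2 .$$
The constant depends only on $\Delta$ and $s$, so it is the same for all $\tau_c$, $\Omega$ and $\mu$.

We now take $\Omega=0$, write $\lambda=1/\tau_c$, and compare with MRP. In their notation, $\theta=\sqrt2\hat\Theta$, $h=\sqrt2\hat H$ and $R(t)=U_1(\sqrt2t)$.

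**Long $\tau_c$ at fixed $\alpha>-1$.** Here $\kappa_1=\alpha\lambda$ and $f_n=O(\lambda^{-n/2})$. Since $\rho$ is analytic near $[0,\infty)$, each $T_{n\lambda}$ preserves local boundedness, uniformly for $\lambda\le1$. Hence $\nu_n=O(\lambda^n)$. Carrying out Step 2 at $z=1$, up to $2N$ openings, leaves a remainder $O(\lambda^{2N}\lambda^{-N})$. Therefore
$$\nu=\sum_{n<N}\nu_n+O(\tau_c^{-N})\qquad\text{for every }N .$$
For $N=2$ this reads
$$\nu=\nu_0+\frac{\alpha}{\tau_c}\,\nu_0^2\Big[\nu_0D(1)^2-\tfrac12D(2)\Big]+O(\tau_c^{-2}),$$
which proves the first long-$\tau_c$ formula of MRP for $\tau_{ref}=0$.

**Long $\tau_c$ at fixed $\alpha/\tau_c>0$.** The input converges to white noise plus a frozen Gaussian current of variance $\alpha/\tau_c$. By Lemma 4(c), the rate tends to the Gaussian average of the white noise rate. This is their second formula.

**Short $\tau_c$.** For every $\alpha>-1$, Lemma 4(c) gives $\nu\to\nu_{eff}(\alpha)$, the rate for white noise of variance $\sigma_w^2(1+\alpha)$. Laplace's method gives $\rho(\lambda)=\sqrt\lambda+O(1)$. The coefficient of $\alpha$ in the rate is therefore
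$$k_1(1/\tau_c)=\nu_{eff}'(0)-\nu_0^2\big[R(\hat\Theta)-R(\hat H)\big]\sqrt{\tau_c}+O(\tau_c).$$
The term $R(\hat H)$ is absent in MRP because their derivation lets the noise relax during a refractory period. Andrieux and Monnai (2009) describe the same difference for purely colored noise.

## 8 Discussion

For a LIF neuron without refractory period and Gaussian currents satisfying (H1) and (H2), we have shown that:

- The rate is given by the explicit series (9), for strong as well as weak correlations.
- The error bound is independent of the mean current and of the timescales and frequencies in the input.
- The rate is a Lipschitz function of the measure $m$. This bounds the error made by dropping components from a Markovian model of the input.

The result has limits. We have not optimized $A_0$, and the convergence factor in (ii) approaches one exponentially fast as $A$ grows. We therefore do not claim that (9) is numerically efficient for very strong correlations. The proof needs a positive lower bound on the spectrum, which excludes $\alpha=-1$ and currents with no white component. It also uses the immediate reset, through the lattice sum of Appendix C. Convergence with a refractory period is not proved here.

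# Appendices

## A Derivation of the hierarchy

We prove Lemma 1. The existence of $\nu(z)$ and the boundedness of $\mathbb E|x(t)|$ come from Appendix D, which does not use this one.

**The drift of the background.** The spectral density of $B$ is bounded above and below, and $c\in L^2$. So the closed span of the increments of $B$ before time $t$ contains a unique $\xi_t$ with
$$\operatorname{Cov}(\xi_t,dB_{t'})=2zc(t-t')\,dt',\qquad t'<t .$$
The increments of $B-\int\xi\,dt$ are stationary, Gaussian and orthogonal to the past of $B$. This process is thus a Brownian motion. It follows that, in the filtration of $(W,B)$, the input $X$ has drift $\xi$ and quadratic variation $2t$.

**Wick products.** Put
$$\zeta_j(t)=(2\beta)^{-1/2}\int_{-\infty}^te^{-\lambda_j(t-t')}dW_{t'},\qquad \zeta_{\mathbf n}=\ :\!\prod_j\zeta_j^{n_j}\!:\ .$$
These multiple Wiener integrals satisfy
$$d\zeta_{\mathbf n}=-(\mathbf n\cdot\lambda)\zeta_{\mathbf n}\,dt+(2\beta)^{-1/2}\sum_jn_j\zeta_{\mathbf n-\mathbf e_j}\,dW .$$

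The variables $\xi_t$ and $z\sum_j\kappa_j\zeta_j(t)$ have the same covariance with the past of $X$. Also, $\xi\zeta_{\mathbf n}$ is a Wick product, because $\xi$ is independent of $W$. The conditional expectation of a Wick product given a Gaussian subspace is the Wick product of the projections (Janson, 1997, Ch. 4). So for bounded $\psi$,
$$\mathbb E[\psi(x)\,\xi\,\zeta_{\mathbf n}]=z\sum_j\kappa_j\,\mathbb E[\psi(x)\,\zeta_{\mathbf n+\mathbf e_j}]. \tag{12}$$
This is a form of the Furutsu-Novikov identity, which Lindner (2022) applied to spiking neurons.

**Test functions.** Let $\phi_p=U_p/D(p)$ for $\operatorname{Re}p>0$, and $\phi_0(x)=\nu_0\int_h^xU_1$. In both cases
$$\phi_p(\theta)-\phi_p(h)=1,\qquad\phi_p'=\rho(p)\phi_{p+1}.$$
Moreover $L\phi_p=p\phi_p$ for $p\neq0$, while $L\phi_0=\nu_0$.

By Montel's theorem and a diagonal argument, there is a sequence $T\to\infty$ along which all the limits
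$$f_{\mathbf n}(p)=\lim\frac1T\int_0^T\mathbb E[\phi_p(x)\zeta_{\mathbf n}]\,dt$$
exist and are analytic. The stated bound follows from the boundedness of $\phi_p$ and from $\mathbb E|\zeta_j|^2=1/(4\beta\operatorname{Re}\lambda_j)$.

Let $\Lambda=\mathbf n\cdot\lambda$, $p\ne\Lambda$ and $\psi=(\phi_p-\phi_\Lambda)/(\Lambda-p)$. Since $\psi(\theta)=\psi(h)$, the process $\psi(x)\zeta_{\mathbf n}$ does not jump at spikes. By Itô's formula, its drift is
$$(L\psi-\Lambda\psi)\zeta_{\mathbf n}+\psi'\xi\zeta_{\mathbf n}+\psi'\sum_jn_j\zeta_{\mathbf n-\mathbf e_j}.$$
The time average of its expectation is zero. Using (12) and $(\Lambda-L)\psi=\phi_p-1_{\mathbf n=0}\,\nu_0/p$, we obtain (4).

The process $\phi_0(x)$ drops by one at each spike and has drift $\nu_0+\rho(0)\phi_1(x)\xi$. Averaging gives (5). ∎

## B Loss of memory for an arbitrary background

We prove Lemma 2, taking the first sampling time as the origin.

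### B.1 Distance from the reference path

Let $Z_k$ solve (6) without the fold, with $Z_0=x_0$, and write $x_k=Z_k-E_k$. Then $E_k\ge e^{-\eta}E_{k-1}$ and $E_k\ge Z_k-\theta$. If the first inequality is strict, then $E_k\le Z_k-h$. Therefore
$$0\le E_k-\max_{j\le k}e^{-(k-j)\eta}(Z_j-\theta)^+\le\Delta. \tag{13}$$
If the fold is replaced by $\min(\theta,\cdot)$, the difference in (13) is exactly zero.

We can now compare $x_k$ with $r_k$ in three stages. Replace the fold by $\min(\theta,\cdot)$, then remove the noise, and then change the starting point, using that $\min(\theta,\cdot)$ is 1-Lipschitz. This gives
$$|u_k|\le e^{-k\eta}|u_0|+\Delta+2\max_{j\le k}\Big|\sum_{i\le j}e^{-(k-i)\eta}g_i\Big|. \tag{14}$$
The maximum is that of a Gaussian random walk of total variance at most $\beta$. So for $k\eta\ge1$,
$$\mathbb Ee^{|u_k|}\le Ce^{|u_0|/2}\le\tfrac12e^{|u_0|}+C_1. \tag{15}$$

### B.2 Removing the leak

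In B.2 and B.3 the number of steps is $K$, with $K\eta=t_1=1/30$. Let $F_k$ and $G_k$ be the partial sums of $y_k-(1-e^{-\eta})r_{k-1}$ and of $g_k$. Put $G^*=\max_{k\le K}|G_k|$ and
$$S_k=x_0+F_k+G_k,\qquad\tilde x_k=S_k-\Delta\,n\big(\max_{j\le k}S_j\big).$$
This is a sampled neuron without leak. Counting spikes through a running maximum is a device also used by Delarue et al. (2015).

Since $r_k=\min(\theta,r_{k-1}+F_k-F_{k-1})$, the argument for (14) gives
$$|\tilde x_k-r_k|\le|u_0|+\Delta+2G^* .$$
Put $d_k=-(1-e^{-\eta})(\tilde x_{k-1}-r_{k-1})$. The law of $(x_k)$ is that of $(\tilde x_k)$ weighted by the Girsanov density
$$\varrho=\exp\sum_k\frac{d_kg_k-d_k^2/2}{\sigma^2}.$$

Let $\mathcal V=\sum d_k^2/\sigma^2$. Then $\mathcal V\le\frac{t_1}{2\beta}(|u_0|+\Delta+2G^*)^2$. By Cauchy-Schwarz, $(\mathbb E\varrho^l)^2\le\mathbb Ee^{(2l^2-l)\mathcal V}$ for real $l$. Also $\mathbb P(G^*>a)\le2e^{-a^2/(4\beta t_1)}$. Because $112\,t_1<1/(4t_1)$, both $\mathbb E\varrho^4$ and $\mathbb E\varrho^{-1}$ are bounded in terms of $|u_0|,\beta,\Delta$.

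**Smoothing.** Apply this construction with the reference path started at $x_0$. That path stays within $|u_0|$ of the original one. Since $\tilde x_K\in S_K+\Delta\mathbb Z$, the density of $\tilde x_K$ is bounded by a periodized Gaussian, hence by a constant. For $\psi\in L^2(\mathbb R)$, Hölder's inequality gives
$$\mathbb E\big[|\psi(x_K)|e^{|u_K|}\big]\le e^{|u_0|}\,\mathbb E\big[\varrho\,e^{\Delta+2G^*}|\psi(\tilde x_K)|\big]\le Ce^{|u_0|}\|\psi\|_{L^2}.$$
By duality, for every signed measure $\pi$,
$$\|P(t_1)\pi\|\le C\int e^{|u|}\,d|\pi|. \tag{16}$$

### B.3 Overlap of two transition laws

Let $x_0$ and $x_0'$ be within a distance $L_0$ of $r_0$. We claim that the laws of $x_K$ and $x_K'$ share a mass $\varpi>0$ that depends only on $L_0,\beta,\Delta$.

We first construct an event $\mathcal E$ and a deterministic shift of $G$ with the following property. On $\mathcal E$, the non-leaky neuron started at $x'_0$ with the shifted noise ends at $\tilde x_K$.

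Divide the $K$ steps into thirds. On the first third, the shift grows linearly from $0$ to $x_0-x_0'$. The shifted path $S'$ is then within $2L_0$ of $S$ on that third, and equal to $S$ afterwards. Let $a_1$ and $a_3$ be the maxima of $F$ on the first and last thirds, and put $L_1=4L_0+\Delta+2$.

*Case $a_3\ge a_1-L_1$.* Let $\mathcal E$ be the event that $G$ stays within $1$ of the path that rises linearly by $L_1+2L_0+2$ during the middle third and is otherwise constant. On $\mathcal E$, the maximum of $S$ on the last third is at least the maxima of both $S$ and $S'$ on the first third. So the overall maxima agree, and so do the endpoints.

*Case $a_3<a_1-L_1$.* On $\{G^*\le1\}$, the integer $i=n(\max S')-n(\max S)$ satisfies $|i|\Delta\le2L_0+\Delta$. Let $\mathcal E$ be the part of this event on which $i$ takes its most probable value. Add to the shift a linear ramp of height $i\Delta$ on the last third. By the choice of $L_1$, the path $S'$ on that third lies below its maximum on the first third, both before and after this change. So $\max S'$ is unchanged, and the endpoints agree.

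In both cases $\mathbb P(\mathcal E)$ is bounded below and the Cameron-Martin norm of the shift is bounded above. These bounds are uniform in $\eta$, because $G$ is a sampled Brownian motion with total variance between $\beta t_1$ and $2\beta t_1$. By Cauchy-Schwarz, every Borel set $E$ satisfies
$$\mathbb P(\mathcal E)\le\mathbb P(\tilde x_K\in E)+C\,\mathbb P(\tilde x'_K\notin E)^{1/2}.$$
Also $\mathbb P(x_K\in E)\ge\mathbb P(\tilde x_K\in E)^2/\mathbb E\varrho^{-1}$, and likewise for $x_K'$. Hence $\mathbb P(x_K\in E)+\mathbb P(x'_K\notin E)\ge\varpi$ for all $E$. This is the claim. The overlap cannot decrease at later times.

### B.4 Contraction

We follow the proof of Harris' theorem by Hairer and Mattingly (2011). Choose $L_0$ with $e^{L_0}\ge8C_1$, and put $\iota=\varpi/(2C_1)$. Use the norm $\int(1+\iota e^{|u|})\,d|\pi|$.

A dipole $\delta_u-\delta_{u'}$ has norm $2+\iota w$, where $w=e^{|u|}+e^{|u'|}$. By (15) and B.3, after one unit of time its norm is at most
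$$2+\tfrac34\iota w\quad\text{if }w>e^{L_0},\qquad\qquad2-\varpi+\tfrac12\iota w\quad\text{otherwise}.$$
So dipoles contract by a fixed factor smaller than one. A measure of mass zero is a mixture of dipoles between its positive and negative parts, and the norms add. It therefore contracts by the same factor.

To finish, apply the first inequality in (15) on an initial interval of length between $1$ and $2$, then the contraction on unit intervals, and finally (16). ∎

## C Bounds on the derivatives

We prove Proposition 3, with $A>0$ and $r_0=\theta$.

### C.1 A generating system

Let $\mathfrak F$ be the Hilbert space with orthonormal basis $|\mathbf n\rangle$, $|\mathbf n|\le N$, where $N\ge n$. No constant below depends on $N$ or $J$. On $\mathfrak F$ define
$$\mathsf a_j|\mathbf n\rangle=\sqrt{n_j}\,|\mathbf n-\mathbf e_j\rangle,\qquad\mathsf\Lambda=\sum_j\lambda_j\mathsf a_j^*\mathsf a_j,\qquad\mathsf Y=\sum_j\sqrt{\kappa_j}\,(\mathsf a_j+\mathsf a_j^*),$$
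with any choice of square roots. Let $\mathsf M=(\operatorname{Re}\mathsf\Lambda)^{1/2}$. Since $\sum_j|\kappa_j|/\operatorname{Re}\lambda_j=A$, Cauchy-Schwarz gives
$$\sum_j|\kappa_j|^{1/2}\,|\mathsf a_jv|\le\sqrt A\,|\mathsf Mv|,\qquad v\in\mathfrak F. \tag{17}$$
This inequality is the reason the timescales drop out.

For complex $\varepsilon$, let an $\mathfrak F$-valued function $q(x,t)$ evolve on the whole line between sampling times by
$$\partial_tq=\beta q''+(xq)'-\mathsf\Lambda q-\varepsilon\mathsf Yq'. \tag{18}$$
At time $k\eta$, translate it by $y_k$ and push it forward under the fold. Initially, $q$ is the uniform density on $[h,\theta)$ times $|0\rangle$.

Within a step, the Fourier transform solves (18) by a dilation followed by a convolution. The convolution kernel is smooth, decays faster than every exponential, and is entire in $\varepsilon$. This justifies the integrations by parts below.

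Expand $\int x\,\langle0|q(x,K\eta)\rangle\,dx$ by Duhamel's formula. Inserting $-\partial_x$ at time $t$ has the same effect as applying $\nabla_t$ to $\Psi$. So the coefficient of $\varepsilon^{2n}$ is
$$\int_{0<t_1<\dots<t_{2n}<K\eta}\langle0|\mathsf Ye^{-\mathsf\Lambda(t_{2n}-t_{2n-1})}\mathsf Y\cdots e^{-\mathsf\Lambda(t_2-t_1)}\mathsf Y|0\rangle\ \nabla_{t_1}\cdots\nabla_{t_{2n}}\Psi\ dt .$$
The truncation of $\mathfrak F$ does not affect this matrix element, since $N\ge n$. By Wick's rule, the element is the sum over pairings of $\prod2c(t_i-t_j)$. There are $(2n)!/(2^nn!)$ pairings, so the coefficient equals $\mathcal D^n\Psi/n!$.

Between sampling times, continue the reference path by $\dot r=-r$. Equation (18) keeps its form in the variable $u=x-r(t)$. It therefore suffices to prove
$$\sup_K\|q(K\eta)\|\le C\qquad\text{for }|\varepsilon|^2\le A_0/A. \tag{19}$$
Indeed, $\int\langle0|q\rangle\,du=1$, so the expanded quantity is $r_K+\int u\langle0|q\rangle\,du$. Cauchy's inequality then gives the proposition.

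### C.2 A norm that resets cannot increase

In the variable $u$, a sampling time acts by a translation $\ell\ge0$ followed by a fold at level $d=\theta-r_k\ge0$. By the definition of $r_k$, we have $\ell d=0$. Introduce the lattice sum
$$Q(u)=\sum_{i\ge0}q(u+i\Delta),\qquad\text{so that}\qquad q(u)=Q(u)-Q(u+\Delta).$$
The fold replaces $Q$ by $1_{u<d}\,Q$, and it changes $q$ only on $u\ge d-\Delta$.

Put $w_+(u)=(e^u-1)^+$, $w_-(u)=w_+(-u-\Delta)$ and $\chi_a(u)=(1-|u-a|)^+$. With $\|\cdot\|_2$ the unweighted norm, define
$$\mathcal N(q)=\max\Big\{\|w_+Q\|_2,\ \|w_-q\|_2,\ \sup_a\|\chi_aQ\|_2\Big\}.$$

This norm is equivalent to $\|q\|$. In one direction, sum geometric series in the definition of $Q$. In the other, use $q=Q-Q(\cdot+\Delta)$ on $u\ge-\Delta-1$, and use $\|w_-q\|_2$ on the rest of the line.

None of the three entries increases at a sampling time:

- If $\ell=0$, the first entry is only cut. If $\ell>0$, then $d=0$ and it becomes zero.
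- The weight $w_-$ is nonincreasing, and it vanishes wherever the fold acts.
- The third entry is invariant under translation and does not increase under a cut.

### C.3 Growth between sampling times

Let $|\varepsilon|\le\varepsilon_0=\sqrt{\beta/4A}$. Suppose that
$$\partial_tv=\beta v''-\mathsf\Lambda v-\varepsilon\mathsf Yv'+f',$$
and let $w$ be one of the weights above. Put $I_1=\|wv'\|_2$, $I_2=\|w\mathsf Mv\|_2$ and $I_3=\|w'v\|_2$.

In the coupling term, integrate by parts the terms containing $\mathsf a_j$, and take adjoints in those containing $\mathsf a_j^*$. Then (17) gives
$$\tfrac12\tfrac d{dt}\|wv\|_2^2\le-\beta I_1^2+2\beta I_1I_3-I_2^2+\sqrt\beta\,I_2(I_1+I_3)+(I_1+2I_3)\|wf\|_2 .$$
By Young's inequality, the right side is at most $C(I_3^2+\|wf\|_2^2)$.

An additional term $(uv)'$ in the equation contributes $\int(\frac12w^2-uww')|v|^2$. For $w=w_\pm$ we have $uw'\ge0$, so this is at most $\frac12\|wv\|_2^2$.

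We apply these estimates three times:

- to $v=q$ and $w=w_-$, with the additional term and $f=0$;
- to $v=Q$ and $w=w_+$, with the additional term and $f=\Delta\sum_{i\ge1}Q(u+i\Delta)$;
- to $v=Q$ and $w=\chi_a$, without the additional term and with $f=\sum_{i\ge0}(u+i\Delta)\,q(u+i\Delta)$.

In each case $I_3$ and $\|wf\|_2$ are at most $C\|q\|$, uniformly in $a$. With C.2, this yields
$$\mathcal N(q(t))^2\le\mathcal N(q(0))^2+C\int_0^t\mathcal N(q(t'))^2\,dt' .$$
Let $P_\varepsilon(t)$ be the propagator from any sampling time. By Gronwall's inequality,
$$\|P_\varepsilon(t)\|\le Ce^{Ct},\qquad|\varepsilon|\le\varepsilon_0. \tag{20}$$

### C.4 Long times

We consider functions supported on $x<\theta$ at sampling times. By (18), the vector $\int q\,du$ evolves by $e^{-\mathsf\Lambda t}$. So the subspace $\mathcal Z$ on which it vanishes is invariant.

At $\varepsilon=0$, the propagator is $e^{-\mathsf\Lambda t}\otimes P(t)$. By Lemma 2, there is an integer $T_0$ for which $P_0(T_0)$ has norm at most $1/4$ on $\mathcal Z$.

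Let $M_0\ge1$ be the bound (20) at $t=T_0$. The Schwarz lemma gives
$$\|P_\varepsilon(T_0)-P_0(T_0)\|\le2M_0|\varepsilon|/\varepsilon_0 .$$
Set $A_0=\beta/(256M_0^2)$. If $|\varepsilon|^2\le A_0/A$, then $P_\varepsilon(T_0)$ has norm at most $1/2$ on $\mathcal Z$.

Let $q_*$ be the uniform density on $-\Delta\le u<0$ times $|0\rangle$. It is supported below threshold at every sampling time. Both $q(t)-q_*$ and $P_\varepsilon(T_0)q_*-q_*$ belong to $\mathcal Z$. Hence
$$\|q(t+T_0)-q_*\|\le\tfrac12\|q(t)-q_*\|+(M_0+1)\|q_*\| .$$
Together with (20), this proves (19). ∎

## D Removing the sampling

We prove Lemma 4. Let $Z(t)$ be the solution of (1) without threshold. By (13), $|x_k|$ is bounded by a constant plus $2\sup_{t'\le t}e^{-(t-t')}|Z(t')|$, where $t=k\eta$. The same bound holds for $|x(t)|$. The variance assumption and Dudley's inequality give Gaussian tails for this supremum, uniformly in $t$. So all exponential moments of the voltage are bounded in terms of $M,\theta,h$.

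**(a)** The $(i+1)$-th spike occurs when $Z(t)-\Delta\sum_{l\le i}e^{-(t-t_l)}$ first reaches $\theta$. For Brownian input, almost surely there are finitely many spikes before $T$ and none at $T$. Each spike time is also immediately followed by times at which this function exceeds $\theta$. By absolute continuity, the same holds for $X$.

For such a path, induction on $i$ shows that the spike times converge when the threshold is tested on finer grids. They also converge under uniformly small perturbations of the input path. So the voltage at $T$ converges in both situations. The moment bound gives (a).

**(b)** Compare the sampled neuron started at time $0$ with one started uniformly on $[h,\theta)$ at a later time $T'$. Condition on the background and on the past of $W$ at $T'$, and restart the reference path at $\theta$. By Lemma 2 and the moment bound, their mean voltages at time $T'+T$ differ by at most $C'e^{-c_0T}$.

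Since the input is stationary, part (a) gives
$$|\mathbb Ex(T'+T)-\mathbb Ex(T)|\le C'e^{-c_0T}.$$
So $\mathbb Ex(T)$ converges at this rate. Taking expectations in (1) gives
$$\Delta\,\mathbb EN(T)=\mathbb Ex(0)-\mathbb Ex(T)-\int_0^T\mathbb Ex(t)\,dt .$$
Hence $\nu$ exists and equals $-\lim\mathbb Ex(T)/\Delta$.

**(c)** Convergence of the covariances and the common variance bound imply weak convergence of the inputs in $C[0,T]$. The continuity shown in (a), with the moment bound, gives convergence of $\mathbb Ex(T)$. The estimate in (b) is uniform along the sequence, so the rates converge. ∎

## References

Andrieux, D., and Monnai, T. (2009). Firing rate of noisy integrate-and-fire neurons with synaptic current dynamics. arXiv:0906.3489.

Brunel, N., and Sergi, S. (1998). Firing frequency of leaky integrate-and-fire neurons with synaptic current dynamics. *J. Theor. Biol.*, 195, 87–95.

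Coifman, R. R., and Rochberg, R. (1980). Representation theorems for holomorphic and harmonic functions in $L^p$. *Astérisque*, 77, 11–66.

Delarue, F., Inglis, J., Rubenthaler, S., and Tanré, E. (2015). Particle systems with a singular mean-field self-excitation. Application to neuronal networks. *Stochastic Process. Appl.*, 125, 2451–2492.

Fourcaud, N., and Brunel, N. (2002). Dynamics of the firing probability of noisy integrate-and-fire neurons. *Neural Comput.*, 14, 2057–2110.

Georgiou, D. K., Bressloff, P. C., and Bertrand, T. (2026). Persistence, resetting, and first-passage times of an active Ornstein–Uhlenbeck particle. arXiv:2609.21124.

Hairer, M., and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Hardy, G. H. (1949). *Divergent Series*. Oxford University Press.

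Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lindner, B. (2022). Fluctuation-dissipation relations for spiking neurons. *Phys. Rev. Lett.*, 129, 198101.

Moreno, R., de la Rocha, J., Renart, A., and Parga, N. (2002). Response of spiking neurons to correlated inputs. *Phys. Rev. Lett.*, 89, 288101.

Moreno-Bote, R., Renart, A., and Parga, N. (2008). Theory of input spike auto- and cross-correlations and their effect on the response of spiking neurons. *Neural Comput.*, 20, 1651–1705. arXiv:0710.2342.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.

Schuecker, J., Diesmann, M., and Helias, M. (2015). Modulated escape from a metastable state driven by colored noise. arXiv:1411.0432.

Schwalger, T. (2021). Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach. arXiv:2109.07416.

Shepp, L. A. (1966). Radon-Nikodym derivatives of Gaussian measures. *Ann. Math. Statist.*, 37, 321–354.

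Tanimura, Y., and Kubo, R. (1989). Time evolution of a quantum system in contact with a nearly Gaussian-Markoffian noise bath. *J. Phys. Soc. Jpn.*, 58, 101–114.

Vellmer, S., and Lindner, B. (2019). Theory of spike-train power spectra for multidimensional integrate-and-fire neurons. *Phys. Rev. Research*, 1, 023024.

Voronenko, S. O., and Lindner, B. (2017). Weakly nonlinear response of noisy neurons. *New J. Phys.*, 19, 033038.

Walter, B., Pruessner, G., and Salbreux, G. (2021). First passage time distribution of active thermal particles in potentials. arXiv:2006.00116.
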